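# A Complexity Dichotomy for Local Computation with Analytic Conditional Densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We classify finite collections of conditional densities for real-valued variables by the cost of computing posterior marginals, to a requested number of binary places, in the Bayesian networks built from them. The densities are assumed positive and analytic, with bounded likelihoods. They must satisfy an identifiability condition, and at least one must depend on two parents.

There are only two cases. In the first, a monotone change of scale turns every density into a linear Gaussian regression, and inference takes polynomial time when the scale and the parameters are efficiently computable. In the second, inference is #P-hard. Under the exponential time hypothesis it then cannot be done in time $f(w)N^{o(w)}$, where $w$ is the clique size, $N$ the length of the input and $f$ any function.

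Without any regularity assumption, the same lower bounds hold when the Gaussian regressions are supplemented by a single real- or finite-valued kernel that is not, almost everywhere, permitted in a conditional Gaussian network.

**Key words:** Bayesian networks, CG distributions, counting complexity, dichotomy theorem, junction trees, Laplace's method.

## 1 Introduction

When all variables have a bounded number of states, propagation in a junction tree costs a function of the clique size times a polynomial in the size of the network (Lauritzen and Spiegelhalter 1988). Lauritzen (1992) and Lauritzen and Jensen (1999) carried the method over to conditional Gaussian (CG) distributions. There the cost is even polynomial in the number of continuous variables in a clique.

Their schemes require Gaussian noise and linear regressions, and they forbid discrete children of continuous nodes. It is natural to ask whether these restrictions belong to the method or to the problem. Some other family of continuous distributions might have an equally efficient calculus, possibly one that has nothing to do with passing messages.

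We show that, among the regular families of scalar densities defined in Section 2 and under standard complexity assumptions, there is no such family. Unless the densities are Gaussian regressions on a transformed scale, inference to high accuracy is #P-hard. Moreover, the clique size must enter the *exponent* of the input length linearly, as it would if every variable were replaced by a grid of polynomial size. A second theorem shows that none of the three restrictions above can be relaxed by adding even one kernel.

The closest earlier results are the dichotomy theorems for partition functions over a fixed finite set of states (Dyer and Greenhill 2000; Bulatov and Grohe 2005; Cai and Chen 2017). They do not cover continuous variables, and we know of no earlier dichotomy that singles out the Gaussian case. Hardness is known for particular classes: discrete networks (Cooper 1990), CG polytrees with unobserved discrete nodes (Lerner and Parr 2001), volumes of polytopes (Dyer and Frieze 1988), powers of polynomials on a simplex (Baldoni *et al.* 2011) and integrals under logical constraints (Zeng *et al.* 2019). Another line of work, going back to Koopman (1936), asks when posteriors stay in a parametric family; see Runggaldier and Spizzichino (2001) and Sokoloski (2024). Failure of such closure does not in itself limit what an algorithm can do.

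The main difficulty is that the densities are fixed and may all be log-concave, so there are no separate modes in which to store discrete information. We use repeated evidence to concentrate every variable near a point, and extract exact Gaussian moments of cubic forms from the resulting Laplace expansions. These moments let us integrate against a complex measure of total mass zero, and such a measure can be used to count.

Several ingredients are borrowed. Reduction by interpolation is due to Valiant (1979), and the extrapolation in Section 6 is Richardson's. The use of Hadamard's theorem to find a complex zero of a non-Gaussian transform follows Hudson (1974). Such zeros are also tied to computational hardness in quantum optics (Chabaud and Walschaers 2023).

## 2 Repertoires and the inference problem

### 2.1 Networks and inference

A *repertoire* $\mathcal K$ is a set of conditional densities $k(y\,|\,x_1,\dots,x_r)$ for a real variable given $r\ge0$ real parents. A *network over* $\mathcal K$ is a directed acyclic graph with a member of $\mathcal K$ assigned to each node. *Evidence* gives rational values to some of the nodes. The *density of the evidence* is the product of all the conditional densities, integrated over the remaining nodes.

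The *inference problem* has as input a network, a junction tree for it, evidence, a further node with a rational value, and an integer $p$ written in unary. The task is to find the logarithm of the posterior density of that node at that value, with error at most $2^{-p}$. Posterior densities are ratios of densities of evidence. Conversely, the chain rule gives densities of evidence from posterior densities in the same network.

Let $N$ be the length of the input and $w$ the largest number of nodes in a clique. We call an inference problem *hard* if both of the following hold:

1. It is #P-hard under polynomial-time Turing reductions.
2. Unless the exponential time hypothesis fails, it cannot be solved in time $f(w)N^{o(w)}$ for any function $f$.

The exponential time hypothesis states that, for some $c>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{cn})$.

### 2.2 Regular repertoires

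A *likelihood* is a function of one parent, obtained from a member of $\mathcal K$ by fixing the child and the other parents at rational values. A positive function $\ell$ has a *peak* at $c$ if $\ell''(c)<0$ and
$$\sup_{|x-c|\ge\delta}\ell(x)<\ell(c)\qquad\text{for all }\delta>0 .$$

A finite repertoire is *regular* if it satisfies three conditions.

- **(R1)** Each $k(y\,|\,x)$ is positive and real analytic in $(x,y)$, and is bounded in $x$ for each $y$. The function $x\mapsto\int k(y\,|\,x)\ell(y)\,dy$ is analytic for each bounded measurable $\ell$.
- **(R2)** Some member $\pi$ has no parents, and some member depends on at least two of its parents.
- **(R3)** Some product $\ell_0$ of likelihoods has a peak at a point $c_*$, and some likelihood $\ell_1$ has $\ell_1'(c_*)\ne0$.

Without a member that depends on two parents, all networks would in effect be forests. Condition (R3) is an identifiability requirement: at least one value of a variable can be located by observing its children.

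We say that $\mathcal K$ is *Gaussian up to scale* if there is an analytic bijection $g:\mathbb R\to\mathbb R$, with $g'$ nowhere zero, such that every member has the form
$$\mathcal L\{g(Y)\,|\,x_1,\dots,x_r\}=\mathcal N\Big(\alpha+\sum_j\beta_jg(x_j),\ \gamma\Big),\qquad\gamma>0. \tag{1}$$

### 2.3 Results

**Theorem 1** *Let $\mathcal K$ be a regular repertoire.*

*(a) If $\mathcal K$ is Gaussian up to scale, inference takes polynomial time on all networks, provided that $g$, $\log|g'|$ and the parameters in (1) can be evaluated to $p$ binary places in polynomial time.*

*(b) If $\mathcal K$ is not Gaussian up to scale, inference is hard.*

Part (a) is standard. On the scale $g$ the joint distribution is Gaussian, and the eigenvalues of its covariance matrix lie between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$. It therefore suffices to round the data to polynomially many places and use rational linear algebra. Part (b), which needs no computability assumption, is proved in Sections 3–6.

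**Example 1** Let $\pi$ be the logistic density or a Student density, and let $\mathcal K$ consist of $\pi$ and $k(y\,|\,x_1,x_2)=\pi(y-x_1-x_2)$. This repertoire is regular. Under (1), all log-likelihoods lie in the span of $1,g,g^2$. Here the translates of $\log\pi$ have different complex singularities and are linearly independent, so inference is hard.

In the logistic case every posterior is log-concave, and sampling methods such as that of Applegate and Kannan (1991) apply. Their cost is polynomial in $2^p$ rather than in $p$. □

For the second theorem, let $\mathcal G$ be the set of all Gaussian regressions $\mathcal N(\alpha+\beta^\top x,\gamma)$ with rational parameters and $\gamma\ge0$. The parameters are now part of the input. Continuous evidence and queries are confined to Gaussian nodes with $\gamma>0$, so that densities exist.

**Theorem 2** *Let $Q$ be a Markov kernel on $\mathbb R^r$ of one of the following kinds:*

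*(a) $Q$ is real-valued and does not agree almost everywhere with any regression $\mathcal N(\alpha+\beta^\top x,\gamma)$ with real parameters and $\gamma\ge0$;*

*(b) $Q$ takes values in a finite set and is not almost everywhere constant in $x$.*

*Then inference in networks over $\mathcal G\cup\{Q\}$ is hard. In case (b) this holds even when every discrete node is an observed leaf.*

Theorem 2 covers every non-Gaussian noise distribution, every nonlinear deterministic relationship, and probit and logistic nodes. It is proved in Section 7.

Neither theorem concerns approximation to low accuracy. Theorem 1 does not classify repertoires that fail to be regular or that have vector-valued nodes.

## 3 Messages

Until the end of Section 6, $\mathcal K$ is a regular repertoire.

### 3.1 Fragments

A *fragment* is a network with evidence in which one or two unobserved roots, its *inputs*, are assigned no density. The density of its evidence is a positive function of the inputs, and it is bounded by (R1). If this function is also analytic, we call it a *message*.

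Attaching a fragment to nodes of a network multiplies the integrand by its message. Up to constant factors, likelihoods are messages, since the other parents can be taken to be observed roots. Products of messages are messages. By (R1), so is $\int k(y\,|\,x)\ell(y)\,dy$, where $\ell$ is a message and $x$ stands for one or two parents, the others being fixed at rational values.

Let $F$ be the linear span of the constants and the logarithms of all messages with one input. By (R3), the functions $1,\log\ell_0,\log\ell_1$ are linearly independent, so $\dim F\ge3$. We shall prove that $\mathcal K$ is Gaussian up to scale if $\dim F=3$, and that inference is hard otherwise.

### 3.2 Peaks

For large $j$, the function $\log\ell_0+j^{-1}\log\ell_1$ has negative second derivative near $c_*$. As $\ell_1$ is bounded, $\ell_0^j\ell_1$ then has a peak at a point $c_j$, and $c_j\to c_*$. Since $\ell_1'(c_*)\neq0$, we have $c_j\ne c_*$. Thus an analytic function on $\mathbb R$ that is not identically zero is nonzero at $c_j$ for all large $j$.

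Suppose $\ell$ has a peak at $c$ and is normalized so that $\ell(c)=1$. Near $c$ there is an increasing analytic change of variable $y=y(z)$ with
$$y(0)=c,\qquad \ell\{y(z)\}=e^{-z^2/2}. \tag{2}$$

**Lemma 1** *Let $k(y\,|\,x)$ be a member of $\mathcal K$ with all but one or two parents fixed at rational values, and put $\lambda(x,y)=\log k(y\,|\,x)$. Let $\mathcal F$ be a linear space of functions of $x$, defined by linear equations that each involve finitely many function values. Suppose $\mathcal F$ contains the constants and the logarithms of all messages with inputs $x$. Then $\lambda(\cdot,y)$, $\lambda_y(\cdot,y)$ and $\lambda_y(\cdot,y)^2$ belong to $\mathcal F$ for every $y$.*

*Proof.* The space $\mathcal F$ is closed under pointwise limits. It contains $\lambda(\cdot,y)$ for rational $y$, hence for all $y$, and hence it contains the derivatives in $y$.

Take a normalized message $\ell$ with a peak at $c_j$, and put $W(x,z)=\lambda\{x,y(z)\}+\log y'(z)$. For fixed $x$, Laplace's method gives
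$$\log\int k(y\,|\,x)\ell(y)^n\,dy=\mathrm{const}_n+W(x,0)+\frac{W_{zz}(x,0)+W_z(x,0)^2}{2n}+o(1/n).$$
The left side, $W(\cdot,0)$ and $W_{zz}(\cdot,0)$ all belong to $\mathcal F$. Therefore $W_z(\cdot,0)^2\in\mathcal F$, and so $\lambda_y(\cdot,c_j)^2\in\mathcal F$.

Each equation defining $\mathcal F$, applied to $\lambda_y(\cdot,y)^2$, is analytic in $y$. It holds at $c_j$ for all large $j$, so it holds everywhere. □

Every finite-dimensional space of functions is defined by equations of the required kind. So is the space of additive functions $u(x)+v(x')$.

### 3.3 Links

**Lemma 2** *There is a message $\psi(x,x')$ such that $\partial_x\partial_{x'}\log\psi$ is not identically zero.*

*Proof.* By (R2) and analyticity, we can fix the other parents of some member at rational values so that $k(y\,|\,x,x')$ depends on both $x$ and $x'$.

If the assertion fails, Lemma 1 applies to the space of additive functions. It gives $\lambda_{xx'}=0$ and
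$$0=\partial_x\partial_{x'}(\lambda_y^2)=2\lambda_{xy}\lambda_{x'y}.$$
One of the two analytic factors vanishes identically, say $\lambda_{xy}$. Then $k$ is a function of $x$ times a function of $(x',y)$. Since $k$ integrates to one, the first factor is constant, which is a contradiction. □

## 4 The Gaussian case

**Proposition 1** *If $\dim F=3$, then $\mathcal K$ is Gaussian up to scale.*

We first treat dependence on a single parent and then the general member of $\mathcal K$.

### 4.1 One parent

Let $k(y\,|\,x)$ be a member with all parents but one fixed at rational values, and suppose that it depends on $x$. Then $g=\lambda_y(\cdot,y_0)$ is nonconstant for some $y_0$. By Lemma 1,
$$F=\operatorname{span}(1,g,g^2).$$
The elements of $F$ whose squares lie in $F$ are exactly the affine functions of $g$. In particular, $F$ determines $g$ up to an affine transformation, whichever $k$ we started from.

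By Lemma 1 again, every $\lambda_y(\cdot,y)$ is affine in $g$. Integrating in $y$ gives
$$\lambda(x,y)=\lambda(x,0)+b(y)+t(y)g(x), \tag{3}$$
where $\lambda(\cdot,0)\in F$ and $t$ is analytic and nonconstant.

Fix $x_0$, and let $\ell=\ell_0^j\ell_1$ with $j$ so large that $\ell$ has a peak at $c_j$ and $t'(c_j)\ne0$. For $n\ge0$, (3) yields
$$\int e^{\{g(x)-g(x_0)\}t(y)}k(y\,|\,x_0)\ell(y)^n\,dy=e^{\lambda(x_0,0)-\lambda(x,0)}\int k(y\,|\,x)\ell(y)^n\,dy .$$
The logarithm of the right side lies in $F$ and is thus quadratic in $g(x)$. So the image of $k(y\,|\,x_0)\ell(y)^n\,dy$ under $t$ has a Gaussian Laplace transform on an interval. It has no atoms, because $t$ is analytic and nonconstant. It therefore has a density $e^{q_n}$ with $q_n$ quadratic.

Let $J$ be an open interval about $c_j$ on which $t'\neq0$, and put $\theta=\sup_{y\notin J}\ell(y)<\ell(c_j)$. We separate the contribution of $J$ from that of its complement. With $r(y)=k(y\,|\,x_0)/|t'(y)|$, this gives
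$$0\le e^{q_n\{t(y)\}}-r(y)\ell(y)^n\le\theta^ne^{q_0\{t(y)\}},\qquad y\in J .$$
On a neighbourhood of $c_j$ we have $\ell>\theta$, and there
$$q_n\{t(y)\}-n\log\ell(y)\longrightarrow\log r(y).$$

Dividing by $n$ shows that $\log\ell$ is a polynomial of degree at most two in $t$ on this neighbourhood. The same then follows for $\log r$. By analytic continuation we have, on all of $\mathbb R$,
$$\log\ell\in\operatorname{span}(1,t,t^2),\qquad k(y\,|\,x_0)=\pm\,t'(y)\,e^{q\{t(y)\}} \tag{4}$$
for some polynomial $q$.

The second relation in (4) shows that $t'$ never vanishes. Since $t(Y)$ is Gaussian, $t$ maps onto $\mathbb R$. The first relation, used for two values of $j$, gives $F=\operatorname{span}(1,t,t^2)$, so $t$ is affine in $g$. Hence $g$ is an analytic bijection with nonzero derivative. By (3), changing $x$ tilts the Gaussian distribution of $t(Y)$ exponentially, so $k(y\,|\,x)$ has the form (1).

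### 4.2 Several parents or none

Replace every variable by its image under $g$. Then $F$ consists of the polynomials of degree at most two, and the permitted values of evidence form a dense set.

Consider a member that depends on some parent. By analyticity, that dependence persists for an open dense set of values of the other parents. Subsection 4.1 and continuity show that the child is Gaussian for all values of the parents. They also show that its variance $\gamma$ is constant and that its mean is affine in each parent separately.

Suppose the mean is not jointly affine. We can then fix all but two parents so that it equals $\alpha+\beta x+\beta'x'+\delta xx'$ with $\delta\neq0$. Give $X'$ a distribution $\mathcal N(\mu,\sigma^2)$ by making it a child of observed nodes, and observe the common child of $X$ and $X'$. The resulting message in $x$ is the density of
$$\mathcal N\{\alpha+\beta x+(\beta'+\delta x)\mu,\ \gamma+(\beta'+\delta x)^2\sigma^2\}$$
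at a fixed point. It is asymptotic to a multiple of $1/|x|$, so its logarithm is not in $F$. This contradiction shows that the mean is affine.

Finally, let $X'$ have a density from $\mathcal K$ that depends on no parent. By (R2) we can give $X$ and $X'$ an observed Gaussian child with $\beta\beta'\ne0$. The message in $x$ is, after an affine substitution, the density of $\beta'X'$ plus independent Gaussian noise. It is analytic, so its logarithm is quadratic and the sum is Gaussian. Division of characteristic functions shows that $X'$ is Gaussian. This proves Proposition 1. □

**Example 2** Let $\mathcal K$ consist of $\mathcal N(0,1)$ and $\mathcal N(x_1x_2,1)$. In any network over $\mathcal K$, each variable is Gaussian given all the others. Nevertheless, the message displayed above shows that $\dim F\ge4$, so this repertoire falls on the hard side. □

## 5 A hard family of Gaussian integrals

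In this section we construct the counting problem used for both theorems. Throughout, $A$ is a $d\times m$ integer matrix written in unary. 'Polynomial' means polynomial in the length of $A$, with degree independent of $d$. The letter $K$ denotes constants that depend only on the repertoire.

### 5.1 Sign vectors

Let $\#(A)$ be the number of vectors $\sigma\in\{-1,1\}^m$ with $A\sigma=0$.

**Lemma 3** *Suppose $\#(A)$ can be computed in polynomial time with an oracle for an inference problem, using only networks with cliques of size at most $\max(d+1,K)$. Then that inference problem is hard.*

*Proof.* An instance of 1-in-3-SAT consists of $q$ clauses of three literals each, and asks for exactly one true literal in every clause. Counting its solutions is #P-complete (Creignou and Hermann 1996). Under the exponential time hypothesis there is a $c>0$ such that solvability cannot be decided in time $O(2^{cq})$. This follows from the sparsification lemma of Impagliazzo *et al.* (2001) and the linear-size reduction of Schaefer (1978).

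Represent truth values by signs and introduce an extra sign $\sigma_0$. A clause becomes an equation $\pm\sigma_a\pm\sigma_b\pm\sigma_c+\sigma_0=0$. The system has twice as many solutions as the instance, which proves #P-hardness.

Next fix $d$ and divide the equations into $d$ groups of at most $\lceil q/d\rceil$. Add the equations of each group with weights $1,5,5^2,\dots$. The left sides are integers in $[-4,4]$, so the set of solutions is unchanged. The resulting matrix has $d$ rows and length $2^{O(q/d)}q^{O(1)}$.

An inference algorithm with running time $f(w)N^{o(w)}$ would now solve the instance in time $O(2^{\epsilon q})$, where $\epsilon\to0$ as $d\to\infty$. A large fixed $d$ gives $\epsilon<c$. □

For a standard Gaussian vector $y\in\mathbb R^m$, define the integers
$$S(n,l)=E\{y_1^{2n}\cdots y_m^{2n}\,|Ay|^{2l}\}.$$

**Lemma 4** *The number $\#(A)$ can be computed in polynomial time from the values $S(n,l)$ with $n\ge1$ and $l\ge0$ polynomially bounded.*

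*Proof.* We have
$$E\,y_j^{2n+2e}\big/E\,y_j^{2n}=(2n+1)(2n+3)\cdots(2n+2e-1),$$
and odd moments vanish. So $S(n,l)/\{(2n-1)!!\}^m$ is a polynomial in $n$ of degree at most $l$. Its coefficient of $n^l$ is $2^l$ times the sum of the coefficients of those monomials in $|Ay|^{2l}$ whose exponents are all even. That sum is $E|A\sigma|^{2l}$ for uniformly distributed signs $\sigma$.

Interpolation in $n$ therefore gives the moments of $|A\sigma|^2$. This variable takes values in $\{0,\dots,\Lambda\}$, where $\Lambda=(\sum|A_{ij}|)^2$. Its moments of order at most $\Lambda$ determine its distribution through a Vandermonde system, and the probability of zero is $2^{-m}\#(A)$. □

### 5.2 Measures of total mass zero

Fix $n$ and $l$. In addition to $y_1,\dots,y_m$, introduce variables $\eta_1,\dots,\eta_d$ and $R=2nm$ variables $t_{je}$, where $j\le m$ and $e\le2n$. Write $\xi=(t,y,\eta)\in\mathbb R^M$ and define four forms:
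$$L=\sum t_{je},\qquad C=\sum t_{je}^3,\qquad B=\sum t_{je}\,y_j,\qquad H=\sum A_{ij}\,\eta_i\,y_j .$$

Let $\nu$ be a complex measure on $\mathbb R$ with finite absolute moments, total mass zero and first moment $\nu_1\ne0$. Integrate each $t_{je}$ against $\nu$, and let $y$ and $\eta$ be independent standard Gaussian vectors. Then
$$E\int B^RH^{2l}\,d\nu^{\otimes R}=R!\,\nu_1^R\,(2l-1)!!\;S(n,l). \tag{5}$$

To see this, expand $B^R$. A term that omits some $t_{je}$ integrates to zero. The remaining $R!$ terms contain each $t_{je}$ exactly once, and each contributes $\nu_1^R\prod_j y_j^{2n}$. Finally, given $y$, the form $H$ has the distribution $\mathcal N(0,|Ay|^2)$.

### 5.3 Moments of cubic forms

Now let all of $\xi$ be standard Gaussian.

**Lemma 5** *The number $S(n,l)$ can be computed in polynomial time from the integers*
$$E\{L^{j}C^{j'}B^RH^{2l}\} \tag{6}$$
*with $j$ and $j'$ polynomially bounded.*

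*Proof.* For a standard Gaussian $X$, put $\varphi(s)=E\exp(sX+\mathrm iX^3)$. This function is entire, is not identically zero, and satisfies $|\varphi(s)|\le e^{|s|^2/2}$. Integration by parts gives
$$3\mathrm i\varphi''-\varphi'+s\varphi=0. \tag{7}$$

If $\varphi$ had no zero, Hadamard's factorization theorem would give $\varphi=e^q$ with $\deg q\le2$. Then (7) would read $3\mathrm i(q''+q'^2)-q'+s=0$, which is impossible whether or not $q'$ is constant. So $\varphi$ has a zero $s_0$, and $\varphi'(s_0)\ne0$ by uniqueness of solutions to (7).

Apply (5) to the measure with density $e^{s_0t+\mathrm it^3}$ relative to $\mathcal N(0,1)$. Since $S(n,l)$ is an integer, it suffices to find
$$E\{e^{s_0L+\mathrm iC}B^RH^{2l}\} \tag{8}$$
to polynomially many places.

As $|e^{\mathrm iC}|=1$, the integrand has second absolute moment at most $2^{\mathrm{poly}}$. Also $P(|\xi|>r)\le2^{M/2}e^{-r^2/4}$. By the Cauchy–Schwarz inequality we may restrict (8) to a ball $|\xi|\le r$ of polynomial radius. On this ball $|s_0L+\mathrm iC|$ is polynomially bounded, so we may replace the exponential by polynomially many terms of its series.

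If $U$ is a homogeneous polynomial of degree $D$, polar coordinates give
$$E\{U(\xi);\,|\xi|\le r\}=E\{U(\xi)\}\,P(\chi^2_{M+D}\le r^2).$$
This expresses each remaining term through a moment (6) and a chi-squared probability, which can be computed from its power series.

The same truncation in one dimension evaluates $\varphi$ and $\varphi'$ in polynomial time. Newton's method, started from a fixed rational approximation, then gives $s_0$ to the precision needed. □

## 6 Obtaining moments from evidence

**Proposition 2** *If $\dim F\ge4$, the moments (6) can be computed in polynomial time with an oracle for inference over $\mathcal K$, using networks with cliques of size at most $\max(d+1,K)$.*

Together with Proposition 1 and Lemmas 3–5, this proves Theorem 1(b).

### 6.1 Construction of the networks

Choose messages with logarithms $u_1,u_2,u_3$ such that $1,u_1,u_2,u_3$ are linearly independent. These functions are analytic, so the Wronskian of $u_1',u_2',u_3'$ is not identically zero. It is thus nonzero at $c_j$ for all large $j$.

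Take $\psi$ from Lemma 2. The analytic function $\partial_x\partial_{x'}\log\psi$ cannot vanish at all pairs of these points. We may therefore choose peaks $a$ and $b$ at which the Wronskian is nonzero and for which
$$\partial_x\partial_{x'}\log\psi(a,b)\ne0 .$$

Create one root $v$ with density $\pi$ for each coordinate of $\xi$. Its *location* $c(v)$ is $a$ for the $t$- and $\eta$-coordinates and $b$ for the $y$-coordinates. Let $\ell_v$ be the normalized message with a peak at $c(v)$, and let $x_v=x_v(z_v)$ be the change of variable (2). We regard $L,C,B,H$ as forms in $z=(z_v)$.

For nonnegative integer weights, consider sums of the types
$$\sum_v W_v\,[u_i(x_v)-u_i\{c(v)\}]\qquad\text{and}\qquad\sum_{v,v'}W_{vv'}\log\frac{\psi(x_v,x_{v'})}{\psi(a,b)}. \tag{9}$$
The first runs over roots with a common location, the second over pairs located at $(a,b)$. If $G$ is such a sum, then $G=0$ at $z=0$. Moreover, $e^G$ is a constant multiple of a product of messages, and can be inserted in the integrand by attaching fragments.

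The Wronskian condition means that, at either location, linear combinations of the functions $u_i-u_i\{c(v)\}$ have arbitrary coefficients of $z_v$, $z_v^2$ and $z_v^3$. Three sums of the first type therefore have linear combinations equal to
$$L+O(|z|^2)\qquad\text{and}\qquad C+O(|z|^4).$$

A bilinear form with coefficients $W_{vv'}\geq0$ is obtained, up to $O(|z|^3)$, from one sum of the second type. Its linear terms and squares are cancelled by six sums of the first type, whose weights are the row and column sums of $W$. We apply this to $B$ and to the positive and negative parts of $H$.

In all we have used 24 sums $G_1,\dots,G_{24}$, and the coefficients of the combinations depend only on the repertoire. In these combinations replace each $G_i$ by
$$\Delta_i-\Delta_i^2/2+\Delta_i^3/3,\qquad\text{where }\Delta_i=e^{G_i}-1 .$$
This changes them only by $O(|z|^4)$. We obtain fixed polynomials $\tilde L,\tilde C,\tilde B,\tilde H$ in $e^{G_1},\dots,e^{G_{24}}$, which agree with $L,C,B,H$ up to terms of higher degree in $z$.

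Put
$$\Psi=\tilde L^{j}\tilde C^{j'}\tilde B^R\tilde H^{2l},\qquad D=j+3j'+2R+4l .$$
Then $\Psi$ has polynomial degree in a fixed number of quantities $e^{G_i}$, and so has polynomially many monomials. Whenever $h^{-2}$ is a polynomially bounded positive integer, the quantity
$$I(h)=h^{-D}\int\Psi(x)\prod_v\frac{\ell_v(x_v)^{1/h^2}\,\pi(x_v)}{h\,\omega_v}\,dx \tag{10}$$
is thus a linear combination of polynomially many densities of evidence in networks of polynomial size. Here the normalizing constants are
$$\omega_v=\pi\{c(v)\}\,x_v'(0)\int e^{-z^2/2}\,dz .$$

Each of these networks has a junction tree formed from the following sets:

- the sets $\{\eta_1,\dots,\eta_d,y_j\}$;
- the pairs $\{y_j,t_{je}\}$;
- the individual copies of finitely many fixed fragments, each with its inputs.

The clique size is therefore at most $\max(d+1,K)$.

### 6.2 Extrapolation

As $h\to0$, $I(h)$ tends to the moment (6). We can only afford polynomially small $h$, so the limit must be found by extrapolation.

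Fix $\rho\in(0,1]$ such that the finitely many functions of $z$ used above extend holomorphically to neighbourhoods of the discs $|z_v|\le\rho$. Put
$$\Psi^*(z)=\Psi\{x(z)\}\prod_v\frac{\pi\{x_v(z_v)\}\,x_v'(z_v)}{\pi\{c(v)\}\,x_v'(0)} .$$
Messages are bounded, and the weights in (9) have polynomial sum. We can therefore choose a polynomially bounded integer $T\ge\max(D,M)$ such that $|\Psi|\le2^T$ on $\mathbb R^M$ and $|\Psi^*|\le2^T$ on the polydisc $|z|_\infty\le\rho$.

Expand $\Psi^*=\sum_{e\ge D}\Psi_e$ into homogeneous polynomials. Then $\Psi_D=L^jC^{j'}B^RH^{2l}$, and Cauchy's estimate along complex lines gives
$$|\Psi_e(z)|\le2^T(|z|_\infty/\rho)^e .$$
Let $\Omega$ be the real cube $|z|_\infty\le\rho/2$. Summing geometric series, separately inside and outside $\Omega$, we find for all real $z$ that
$$\Big|\Psi^*(z)1_\Omega(z)-\sum_{e=D}^{D+T-1}\Psi_e(z)\Big|\le2^{T+1}(2|z|_\infty/\rho)^{D+T}. \tag{11}$$

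By (2), the part of (10) that corresponds to $\Omega$ is exactly $h^{-D}E\{\Psi^*(h\xi);\,h\xi\in\Omega\}$. Outside this part, the definition of a peak gives $\ell_v(x_v)\le e^{-\kappa}$ for at least one $v$, with $\kappa>0$ fixed. Also
$$E|\xi|^{D+T}\le(M+D+T)^{(D+T)/2}\le(3T)^T.$$
For $h\le1$, these facts and (11) yield
$$\Big|I(h)-\sum_{e=0}^{T-1}h^e\,E\Psi_{D+e}(\xi)\Big|\le(KTh)^T+(K/h)^{2T}e^{-\kappa/h^2}. \tag{12}$$

Take $h_i=1/(iT^2)$ for $i=1,\dots,T$. The value at zero of a polynomial of degree less than $T$ is obtained from its values at the $h_i$ with the Lagrange weights
$$\mu_i=\frac{(-1)^{T-i}\,i^T}{i!\,(T-i)!},\qquad\sum_i|\mu_i|\le\frac{(2T)^T}{T!}\le6^T .$$
Hence (12) gives
$$\Big|\sum_i\mu_iI(h_i)-E\Psi_D(\xi)\Big|\le6^T\big\{(K/T)^T+(KT^3)^{2T}e^{-\kappa T^4}\big\}.$$
The right side is less than $1/4$ once $T$ exceeds a constant. As $E\Psi_D(\xi)$ is the integer (6), rounding recovers it.

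### 6.3 Precision

All coefficients and densities in $\sum_i\mu_iI(h_i)$ have magnitude at most $2^{\mathrm{poly}}$, so polynomially many binary places suffice.

The coefficients involve finitely many real constants. These are determined by $a$, $b$, and the values and first three derivatives there of $\pi$ and of finitely many fixed messages.

The oracle itself supplies these constants. It evaluates $\pi$ at rational points, and it evaluates a message at rational inputs if we make the inputs observed roots and divide by their densities. Finite differences with exponentially small steps give the derivatives. The peaks are simple zeros of derivatives of messages, and are found by Newton's method from fixed rational approximations. This completes the proof of Proposition 2, and hence of Theorem 1. □

## 7 Extending the Gaussian regressions

We now prove Theorem 2. Since arbitrary Gaussian regressions are available, no Laplace expansion is needed. The kernel $Q$ only has to provide a measure for use in (5).

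### 7.1 A non-Gaussian variable

Let $X$ be a standard Gaussian vector in $\mathbb R^r$, and draw $Y$ from $Q$ given $X$. Point masses are counted as Gaussian.

In case (a), the vector $(X,Y)$ is not Gaussian. Weak limits of Gaussian distributions are Gaussian, so some rational linear combination of its coordinates is not Gaussian.

In case (b), suppose that $X$ were Gaussian given each value of $Y$ that has positive probability. Distinct Gaussian densities are linearly independent (Yakowitz and Spragins 1968). All these conditional distributions would then be standard Gaussian, and $Q$ would be almost everywhere constant. So some rational linear combination of the coordinates of $X$ is non-Gaussian given a suitable observed value of $Y$.

In either case, a fixed network has a node with a non-Gaussian distribution $\mu$, conditionally on its discrete evidence if there is any.

### 7.2 A simple zero

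For $\tau>0$, put
$$\varphi_\tau(s)=\int e^{st-\tau t^2/2}\,\mu(dt).$$
This function is entire and bounded by $e^{|s|^2/(2\tau)}$. If it had no zero, Hadamard's theorem would make it the exponential of a polynomial of degree at most two. The measure $e^{-\tau t^2/2}\mu(dt)$ would then be proportional to a Gaussian distribution, and so would $\mu$. Hence $\varphi_\tau$ has a zero.

Choose $\tau$ and a zero of $\varphi_\tau$ whose multiplicity $q$ is as small as possible. By Rouché's theorem and minimality, for nearby $\tau$ there is a single nearby zero $s(\tau)$, again of multiplicity $q$. It is differentiable in $\tau$, being given by a contour integral.

Suppose $q\ge2$. Differentiate the identity $\varphi_\tau^{(q-2)}\{s(\tau)\}=0$ and use $\partial_\tau\varphi_\tau=-\varphi_\tau''/2$. This gives $\varphi_\tau^{(q)}\{s(\tau)\}=0$, a contradiction.

Thus $q=1$, and we may fix a rational $\tau$ for which $\varphi_\tau$ has a simple zero $s_0$. The measure $\nu(dt)=e^{s_0t-\tau t^2/2}\mu(dt)$ satisfies the assumptions of (5).

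### 7.3 The reduction

With $y$ and $\eta$ standard Gaussian, define
$$\Phi(s,\beta,\beta')=E\int\exp\Big(sL+\beta B+\beta'H-\frac\tau2\sum t_{je}^2\Big)\,d\mu^{\otimes R}.$$
The left side of (5) equals $\partial_\beta^R\partial_{\beta'}^{2l}\Phi(s_0,0,0)$.

If $|\beta|$ and $|\beta'|$ are below the reciprocal of a suitable polynomial, then
$$|\beta B+\beta'H|\le\min(\tau,1)\,|\xi|^2/4.$$
In this range $\Phi$ is holomorphic and $|\Phi|\le2^Me^{R|s|^2/\tau}$.

For rational $s$ and sufficiently small rational $\beta,\beta'$, we can realize $\Phi$, up to a known factor, as the density of continuous evidence given the discrete evidence:

1. Produce the $t_{je}$ by independent copies of the network in Subsection 7.1. Let the $y_j$ and $\eta_i$ be roots with distribution $\mathcal N(0,2)$.
2. For each nonzero term $c\,\xi_v\xi_{v'}$ of $\beta B+\beta'H$, observe the value zero at a child with distribution $\mathcal N\{\xi_v-\operatorname{sgn}(c)\xi_{v'},\,1/|c|\}$. This contributes the factor $\exp\{c\,\xi_v\xi_{v'}-|c|(\xi_v^2+\xi_{v'}^2)/2\}$.
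3. The factor still missing at each coordinate is the exponential of a strictly concave quadratic with rational coefficients. Supply it by one observed Gaussian child.

As in Subsection 6.1, the cliques have size at most $\max(d+1,K)$.

By Cauchy's estimates, a derivative of $\Phi$ of polynomial order at the origin differs from the corresponding finite difference quotient with step $2^{-p}$ by at most $2^{\mathrm{poly}-p}$. The oracle therefore gives all such derivatives to polynomially many places.

The same estimates on the circle $|s|=2|s_0|+1$ show that polynomially many terms of the Taylor series in $s$ give $\partial_\beta^R\partial_{\beta'}^{2l}\Phi(s_0,0,0)$ to the required accuracy. A single copy of the network gives $\varphi_\tau$ and $\varphi_\tau'$ in the same way, and Newton's method gives $s_0$.

Equation (5) now yields the integers $S(n,l)$, and Lemmas 3 and 4 complete the proof of Theorem 2. □
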